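# RANKING WITHOUT DERIVATIVES IN MULTI-LABEL CLASSIFICATION USING DISCOUNTED PRECISION RATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Ranking by the local precision rate (LPR) gives the best pooled precision-recall curve in multi-label classification, but it requires the derivative of each precision function. P-values, false discovery rates (FDRs), and rank- or proportion-based rules require only the confusion matrix at a cutoff. We ask how close to optimal a ranking of the second kind can be guaranteed to come. We work at the population level and assume only that the LPRs are monotone. We introduce the Discounted Precision Rate (DPR), whose odds are the precision odds times the miss rate. For any number of classes, each point $(P,R)$ of its pooled curve and each attainable point $(P^*,R^*)$ satisfy $\mathrm{odds}(P)/\mathrm{odds}(P^*)+\mathrm{odds}(R)/\mathrm{odds}(R^*)\ge1$. No function of the confusion matrix that preserves the order within classes improves this guarantee at any point. Among continuous monotone functions of precision and recall, only increasing transforms of DPR have it. DPR also retains half the odds of the optimal F-measure for all $\beta$ at once, while FDR retains a fraction $1-1/e$ of its value. When the number of classes is unrestricted, no function of the confusion matrix improves either constant.

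*Key words and phrases:* Confusion matrix, F-measure, false discovery rate, local precision rate, minimax, multi-label classification.

## 1. Introduction

A multi-label system often consists of separately trained classifiers, one for each disease, gene function or document topic. Their scores are on different scales, so a second step must decide how far down each list to go. Jiang et al. (2014) solved the population version of this problem. With $G_k(u)$ the precision of class $k$ at the $u$th score quantile, they ranked all object-class pairs by the local precision rate

$$LPR_k(u)=G_k(u)-(1-u)G_k'(u).\tag{1.1}$$

When the LPRs are monotone, this maximizes pooled precision at every recall. Related optimality results concern grouped hypotheses (Cai and Sun (2009)), micro-averaged metrics (Koyejo et al. (2015)) and class hierarchies (Ho et al. (2018); Ye et al. (2022)).

The derivative in (1.1) is the difficult ingredient. It cannot be recovered from the performance of a classifier at its current cutoff, and Jiang et al. (2014) report the rates $M^{-2/7}$ and $M^{-2/5}$ for their two estimators of LPR from $M$ objects. They also discuss four rules that avoid it: p-values, FDRs, and rank-based and proportion-based thresholds (Lewis (1992); Yang (2001)). Each of these equalizes some function of the confusion matrix across classes. It is natural to ask which function one ought to equalize, and how much is necessarily lost by doing without the derivative.

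Earlier work has studied particular choices. Efron (2008) examined separate FDR analyses of groups, and Cai and Sun (2009) showed that local false discovery rates improve on them. Pic et al. (2026) gave conditions under which pooling confusion matrices preserves dominance and concavity. In the fairness literature, Corbett-Davies et al. (2017) studied the cost of equalizing certain rates. Bachmat and Livni Navon (2026) showed that equal recall can have unbounded cost under a capacity constraint, and they bounded the cost of some alternatives. We know of no earlier constant-factor guarantee for the pooled precision-recall curve of such a rule, or of a lower bound covering all such rules.

In this paper we answer both questions for monotone LPRs. We propose to multiply the precision odds of a class by the fraction of its members not yet found. The resulting ranking comes within a factor of two of every attainable point, in precision odds and recall odds together. The full form of this guarantee is the best possible among rules that preserve the order within classes. It also determines the rule among continuous monotone functions of precision and recall. For the F-measure we find the minimax efficiency over all Borel functions of the confusion matrix, with the number of classes unrestricted. It is $1/2$ on the odds scale and $1-1/e$ on the original scale. All four standard rules have worst-case efficiency zero on the odds scale.

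Section 2 presents the method, its optimality properties and its estimation. Section 3 compares it with the standard rules, and Section 4 discusses limitations. The main proofs are in the Appendix.

## 2. Method

### 2.1. Problem formulation and notations

For a random object, let $Q_k\in\{0,1\}$ be its label for class $k$, $k=1,\dots,K$. Let $U_k$ be the quantile of its score, taken to be uniform on $(0,1)$. Then $LPR_k(u)=\Pr(Q_k=1\mid U_k=u)$. The prevalence $\pi_k=\Pr(Q_k=1)$ lies in $(0,1)$, and we put $\Pi=\sum_k\pi_k$.

**Assumption.** Each $LPR_k$ is nondecreasing.

A *problem* is a finite collection of classes satisfying this assumption. No smoothness is required, and the classes may be dependent. At a cutoff $u$, the confusion matrix of class $k$ is determined by

$$TP_k(u)=\int_u^1LPR_k,\qquad FP_k(u)=1-u-TP_k(u),\qquad FN_k(u)=\pi_k-TP_k(u).$$

The precision $G_k(u)=TP_k(u)/(1-u)$ is positive and nondecreasing on $[0,1)$. The recall $R_k(u)=TP_k(u)/\pi_k$ is nonincreasing.

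For any decision rule, let $\Pi R$ and $\Pi X$ be the expected numbers of correct and incorrect assignments per object. The pooled recall is $R$ and the pooled precision is $P=R/(R+X)$. A pair $(P^*,R^*)$ is *attainable* if some vector of cutoffs produces it. In particular, every point of the optimal LPR curve is attainable. We write $\mathrm{odds}(p)=p/(1-p)$.

An *index* is a Borel function $\psi(TP,FP,FN)$ with values in $[-\infty,\infty]$. Its rule at level $s$ assigns the object to class $k$ when

$$\psi\{TP_k(U_k),FP_k(U_k),FN_k(U_k)\}\ge s.$$

An index may use the prevalence and the true negatives, since its arguments determine both. We call $\psi$ *order-preserving* if it is strictly increasing in $u\in(0,1)$ for every class whose LPR is strictly increasing with values in $(0,1)$. The FDR, p-value, rank-based and proportion-based rules correspond, respectively, to the order-preserving indices

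$$G_k,\qquad -\frac{FP_k}{1-\pi_k},\qquad -(TP_k+FP_k),\qquad -\frac{TP_k+FP_k}{\pi_k}.$$

### 2.2. Ranking based on discounted precision

We define the Discounted Precision Rate and its odds by

$$DPR_k=\frac{G_k(1-R_k)}{1-G_kR_k},\qquad D_k=\mathrm{odds}(G_k)(1-R_k)=\frac{TP_k\,FN_k}{\pi_k\,FP_k}.\tag{2.1}$$

When $FP_k=0$ we set $DPR_k=1$ and $D_k=\infty$. The DPR rule at level $s$ makes the assignments with $D_k(U_k)\ge s$. It is order-preserving. Intuitively, high precision is a reason to go further down a list only to the extent that members of the class remain to be found.

A closely related statistic is known for a single classifier. With $\alpha_k=FP_k/(1-\pi_k)$,

$$D_k=\mathrm{odds}(\pi_k)\,(1-\alpha_k)\,\frac{R_k(1-R_k)}{\alpha_k(1-\alpha_k)}.$$

The last ratio underlies the response-bias indices of Hodos (1970) and Grier (1971), and it is the slope of a logistic ROC curve (Macmillan and Creelman (1996)). Our results concern its use in pooling classes.

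**Theorem 1.** *In any problem, let $(P^*,R^*)\in(0,1)^2$ be attainable.*

*(a) If the DPR rule at a level $s\in(0,\infty)$ gives $(P,R)\in(0,1)^2$, then*

$$\frac{\mathrm{odds}(P)}{\mathrm{odds}(P^*)}+\frac{\mathrm{odds}(R)}{\mathrm{odds}(R^*)}\ge1.\tag{2.2}$$

*(b) For each $\theta\in(0,1)$, the DPR rule at some level has $\mathrm{odds}(R)\ge\theta\,\mathrm{odds}(R^*)$ and $\mathrm{odds}(P)\ge(1-\theta)\,\mathrm{odds}(P^*)$.*

*(c) Let arbitrary cutoffs, with all $TP_k$, $FP_k$ and $FN_k$ positive, give $(P,R)$. Then, with $\Gamma=\max_kD_k/\min_kD_k$,*

$$\Gamma\,\frac{\mathrm{odds}(P)}{\mathrm{odds}(P^*)}+\frac{\mathrm{odds}(R)}{\mathrm{odds}(R^*)}\ge1.\tag{2.3}$$

The bounds involve neither $K$ nor the prevalences. For example, suppose that DPR gives precision $0.9$ at recall $0.8$. Then no cutoffs give precision above $0.942$ at recall $0.9$, or above $0.920$ at recall $0.95$. The proof is in Appendix A.

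The next result shows that (2.2) is the exact limit of what can be guaranteed, and that it forces the formula (2.1).

**Theorem 2.** *(a) Let $\psi$ be an order-preserving index. Let $(P,R)$ and $(P^*,R^*)$ be points of $(0,1)^2$ that satisfy (2.2) strictly. Then there is a problem in which the $\psi$-rule at some level gives $(P,R)$, while some cutoffs give precision above $P^*$ and recall above $R^*$.*

*(b) Let $\psi$ be a continuous real function of the precision and recall of a class, on $(0,1)^2$, with $\psi(p,r)>\psi(p',r')$ whenever $p>p'$ and $r<r'$. Suppose that its rules satisfy (2.2) in every two-class problem whose LPRs are strictly increasing with values in $(0,1)$. Then $\psi$ is a strictly increasing function of DPR.*

Thus one index is minimax among order-preserving indices at every point of the precision-recall plane. The number of classes in (a) depends on the two points. The proof is in Appendix B.

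### 2.3. DPR, FDR and the F-measure

For $\beta>0$, the pooled F-measure is

$$F_\beta=\frac{(1+\beta^2)R}{R+X+\beta^2}.$$

Let $F^*_\beta$ be its maximum over all cutoffs, which LPR attains. Let $F_\beta^\psi$ be its supremum over the levels of $\psi$. Breaking ties at random would not increase $F^\psi_\beta$, since $F_\beta$ is a ratio of affine functions of $(R,X)$.

**Theorem 3.** *For every problem with $K$ classes and every $\beta>0$,*

$$\mathrm{odds}(F_\beta^{DPR})\ge\tfrac12\,\mathrm{odds}(F_\beta^*),\tag{2.4}$$

$$F_\beta^{FDR}\ge\{1-(1-1/K)^K\}\,F_\beta^*.\tag{2.5}$$

*The bound (2.4) is achieved by making the assignments with $DPR_k\ge F^*_\beta/(1+\beta^2)$. The constant in (2.5) is the largest possible for each $K$ and $\beta$.*

Inequality (2.4) says that $F_\beta^{DPR}\ge F_\beta^*/(2-F_\beta^*)$. So DPR keeps at least half of a small F-measure and at most doubles the shortfall $1-F_\beta^*$ of a large one. The threshold is the one that is optimal for true posterior probabilities; see Lipton, Elkan, and Narayanaswamy (2014) for $\beta=1$.

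Theorem 2(a) does not show that the factor $1/2$ is optimal, because an index could perform well at some other level. The next theorem excludes this, even for indices that are discontinuous or reorder objects within a class.

**Theorem 4.** *Fix $\beta>0$. Then*

$$\sup_\psi\,\inf\frac{\mathrm{odds}(F_\beta^\psi)}{\mathrm{odds}(F^*_\beta)}=\frac12,\qquad\qquad \sup_\psi\,\inf\frac{F_\beta^\psi}{F_\beta^*}=1-\frac1e.$$

*Here the suprema are over all indices, and the infima are over all problems with $F_\beta^*<1$ and any number of classes. DPR attains the first supremum and FDR attains the second.*

These two constants measure the worth of the derivative in (1.1). Theorems 3 and 4 are proved in Appendix C.

The comparison of average with marginal quantities is familiar from selfish routing (Roughgarden and Tardos (2002)). The constant in (2.5) also occurs in greedy submodular maximization (Nemhauser, Wolsey, and Fisher (1978)). Our proofs do not use those results.

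### 2.4. Estimation of DPR

Suppose that $M$ labelled objects are drawn independently, with the classifiers held fixed. At a given cutoff, let $N_k^{TP}$, $N_k^{FP}$ and $N_k^{FN}$ be the observed counts. We estimate $D_k$ by

$$\hat D_k=\frac{N_k^{TP}N_k^{FN}}{(N_k^{TP}+N_k^{FN})\,N_k^{FP}}.\tag{2.6}$$

**Corollary 1.** *(a) At a fixed cutoff with $TP_k,FP_k,FN_k>0$,*

$$\sqrt M\,(\log\hat D_k-\log D_k)\xrightarrow{\mathcal D}N\Big(0,\ \frac{(1-R_k)^2}{TP_k}+\frac{R_k^2}{FN_k}+\frac1{FP_k}\Big).$$

*(b) Let $0<\varepsilon\le1/3$ and $1\le n\le M$. With probability at least $1-6Ke^{-n\varepsilon^2/4}$, the following holds for every vector of cutoffs at which all $3K$ counts are at least $n$. Its population precision and recall satisfy (2.3), for all attainable $(P^*,R^*)\in(0,1)^2$, with $\Gamma$ replaced by*

$$\hat\Gamma=e^{4\varepsilon}\,\frac{\max_k\hat D_k}{\min_k\hat D_k}.$$

The rate is $M^{-1/2}$ and there is no bandwidth. Part (b) allows the cutoffs to be tuned on the same sample. One can lower the cutoffs of classes with large $\hat D_k$, raise those with small $\hat D_k$, and read a bound on the entire optimal curve from the final $K$ confusion matrices. The proof is in Appendix D.

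## 3. Comparison with Standard Rules

Table 1 collects the worst-case efficiencies.

Table 1. Worst-case efficiency over all problems, for any fixed $\beta$.

| Index | $F^\psi_\beta/F^*_\beta$ | $\mathrm{odds}(F^\psi_\beta)/\mathrm{odds}(F^*_\beta)$ |
|---|---|---|
| Rank-based | 0 | 0 |
| P-value | 0 | 0 |
| Proportion-based | 0 | 0 |
| FDR | $1-1/e$ | 0 |
| DPR | at least $1/2$ | $1/2$ |
| Best possible | $1-1/e$ | $1/2$ |

It remains to justify the zeros. Since $F_\beta^\psi\le F_\beta^*$, a zero in the first column implies a zero in the second. Write $b=\beta^2$, $t=1-u$ and $L_k(t)=LPR_k(1-t)$. Call a class *perfect* if $L_k(t)=\mathbb I(t\le\pi_k)$.

### 3.1. Ranks and p-values

Let $L_1(t)=\frac12\mathbb I(t\le\frac12)$, and let the other $K-1$ classes be perfect with prevalence $1/(4K^2)$. At every cutoff, $FP_1\ge TP_1$. Under either rule, each class therefore receives a fraction at least $TP_1$ of the objects. Hence

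$$F_\beta\le(1+b)\,\frac{TP_1+1/(4K)}{K\,TP_1+b/4}\le\frac{(1+b)\max(1,1/b)}{K}.$$

Recall one is attainable with precision at least $1/2$, so $F^*_\beta\ge1/2$. Now let $K\to\infty$.

### 3.2. Proportions

Let $L_1(t)=\varepsilon\,\mathbb I(t\le\varepsilon^2)$ and $L_2\equiv\varepsilon^2$. The rule assigns fractions $\min(1,c\varepsilon^3)$ and $\min(1,c\varepsilon^2)$ of the objects, for some $c\ge0$. Its pooled precision is at most $2\varepsilon^2$, so $F_\beta\le2(1+b)\varepsilon^2$. Using only the top of class 1 gives $F_\beta^*\ge\varepsilon/(1+\varepsilon)$. Now let $\varepsilon\to0$.

### 3.3. False discovery rates

Let class 1 be perfect with prevalence $1/4$, and let $L_2(t)=(1-\varepsilon)\mathbb I(t\le\varepsilon)$, with $\varepsilon$ small. In terms of the pooled confusion matrix,

$$\mathrm{odds}(F_\beta)=\frac{(1+b)\,TP}{FP+b\,FN}.$$

The values $FP=\varepsilon^2$ and $FN=0$ are attainable, so the optimal odds are at least of order $\varepsilon^{-2}$. A common precision level above $1-\varepsilon$ omits class 2 and gives $FN\ge\varepsilon(1-\varepsilon)$. Any other level dilutes class 1 and gives $FP\ge\varepsilon/4$. Thus $\mathrm{odds}(F^{FDR}_\beta)=O(\varepsilon^{-1})$.

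The FDR rule fails here because it keeps adding objects to a class whose members have all been found. The factor $1-R_k$ in (2.1) prevents this.

## 4. Discussion and Conclusions

Under monotone LPRs, a ranking based only on confusion matrices can stay within a factor of two, in odds, of the optimal precision-recall curve. DPR does so with the best trade-off available to an order-preserving index. The proofs of Theorem 1 and of the two inequalities in Theorem 3 use only that each $G_k$ is nondecreasing. They remain valid under that weaker condition when the benchmark is the best choice of cutoffs.

These are worst-case results, and we have not compared the rules on data. With ample labelled scores, one can aim at the optimum itself by estimating LPR or by optimizing the thresholds directly (Pillai, Fumera, and Roli (2013)). DPR is most relevant when classifiers are tuned or audited through their confusion matrices, or when a single statistic must be equal across groups.

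The two lower bounds in Theorem 4 arise as $F_\beta^*$ tends to one and to zero. We have not found the minimax value at a prescribed intermediate $F_\beta^*$.

## Appendix

### A. Proof of Theorem 1

For points of $(0,1)^2$, we have $\mathrm{odds}(P)=R/X$ and

$$1-\frac{\mathrm{odds}(R)}{\mathrm{odds}(R^*)}=\frac{R^*-R}{R^*(1-R)}.\tag{A.1}$$

Hence (2.3) is equivalent to

$$(R^*-R)\,X\le\Gamma\,R(1-R)\,X^*,\tag{A.2}$$

and (2.2) is the case $\Gamma=1$.

Fix $s\in(0,\infty)$. Since $D_k$ is nondecreasing, the DPR rule uses the cutoff $u_k=\inf\{u<1:D_k(u)\ge s\}$, with $u_k=1$ if the set is empty. The function $TP_kFN_k-s\pi_kFP_k$ is continuous, negative at $0$ and zero at $1$. For $u<1$ it is nonnegative exactly when $D_k(u)\ge s$. It therefore vanishes at $u_k$. With $r_k=R_k(u_k)$, this says

$$s\,FP_k(u_k)=\pi_kr_k(1-r_k).\tag{A.3}$$

We claim that, for every cutoff $u$,

$$TP_k(u)-s\,FP_k(u)\le\pi_kr_k.\tag{A.4}$$

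- Case I: $u\ge u_k$. Then $TP_k(u)\le\pi_kr_k$.
- Case II: $u<u_k<1$. Monotonicity of $G_k$ and (A.3) give
$$\frac{FP_k(u)}{TP_k(u)}\ge\frac{FP_k(u_k)}{TP_k(u_k)}=\frac{1-r_k}{s}.$$
So the left side of (A.4) is at most $r_kTP_k(u)\le r_k\pi_k$.
- Case III: $u<u_k=1$. Here $D_k<s$ on $[0,1)$ and $R_k(1-)=0$. Thus $\mathrm{odds}\{G_k(u)\}\le\mathrm{odds}\{G_k(1-)\}\le s$, and the left side is at most zero.

Sum (A.4) over $k$ at the comparison cutoffs. Then sum (A.3) and use the concavity of $r(1-r)$ with weights $\pi_k/\Pi$. For any comparison cutoffs, this gives

$$R\ge R^*-sX^*,\qquad\qquad sX\le R(1-R).\tag{A.5}$$

These imply (A.2) with $\Gamma=1$, which proves (a).

For (b), define $r$ by $\mathrm{odds}(r)=\theta\,\mathrm{odds}(R^*)$, and take $s=(R^*-r)/X^*$. Then (A.5) gives $R\ge r$ and $X/R\le(1-r)/s$. By (A.1), $s/(1-r)=(1-\theta)\,\mathrm{odds}(P^*)$, as required.

For (c), note that (A.3) holds at the given cutoff of class $k$ with $s=D_k$. Cases I and II then give (A.4) with that $s$. Hence the first inequality in (A.5) holds with $s=\max_kD_k$, and the second holds with $s=\min_kD_k$. This gives (A.2). ∎

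### B. Proof of Theorem 2

#### B.1. Two classes with the same confusion matrix

We use the two extreme concave ROC curves through a given point, a construction that goes back to Pollack and Norman (1964).

**Lemma 1.** *Let $(p,r)\in(0,1)^2$ and $\varepsilon>0$. For all small $\pi$, there are two classes of prevalence $\pi$ that have precision $p$ and recall $r$ at $u=1-\pi r/p$, and whose LPRs are strictly increasing with values in $(0,1)$. The class of type I has a cutoff at which $(FP/\pi,TP/\pi)$ is within $\varepsilon$ of $(1/\mathrm{odds}(p),1)$. The class of type II has a cutoff at which it is within $\varepsilon$ of $(0,r)$.*

*Proof.* Work with $t=1-u$. For $\pi<p$, put

$$t_0=\frac{\pi r}{p},\qquad c=\frac{\pi(1-r)}{1-t_0}\in(0,p),\qquad \tau=\frac{t_0(p-c)}{1-c}.$$

Let $L^{I}(t)=p\,\mathbb I(t\le\pi/p)$. Let $L^{II}$ equal $1$ on $[0,\tau]$ and $c$ on $(\tau,1]$. Both are nonincreasing, with integral $\pi r$ over $[0,t_0]$ and $\pi$ over $[0,1]$. The cutoffs $t=\pi/p$ and $t=\tau$ give the points $(1/\mathrm{odds}(p),1)$ and $(0,\tau/\pi)$, and $\tau/\pi\to r$ as $\pi\to0$.

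Now let $L^0(t)$ equal $p+\gamma(t_0/2-t)$ on $[0,t_0]$ and $c+\gamma\{(1+t_0)/2-t\}$ on $(t_0,1]$. For small $\gamma>0$, it is strictly decreasing, takes values in $(0,1)$, and has the same two integrals. Mixing $L^I$ and $L^{II}$ with a sufficiently small proportion of $L^0$ gives the two classes. ∎

#### B.2. Part (a)

Put $X^*=R^*/\mathrm{odds}(P^*)$ and $\theta_0=(R^*-R)/(1-R)<1$. By (A.1), strict inequality in (2.2) means that $\theta_0<X^*\mathrm{odds}(P)$. Choose a rational $\theta\in(0,1)$ with $\theta_0<\theta<X^*\mathrm{odds}(P)$.

Apply Lemma 1 at $(P,R)$, and form a problem in which a fraction $\theta$ of the classes have type I and the rest have type II. All classes have the same confusion matrix at $u=1-\pi R/P$. Since $\psi$ is order-preserving, its rule at the corresponding level uses this cutoff in every class, and so gives $(P,R)$.

As $\varepsilon\to0$, the other cutoffs in Lemma 1 give a recall tending to $R+\theta(1-R)>R^*$. Their value of $X$ tends to $\theta/\mathrm{odds}(P)<X^*$. For small $\varepsilon$, their recall exceeds $R^*$ and their precision exceeds $P^*$. ∎

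#### B.3. Part (b)

Write $D(p,r)=\mathrm{odds}(p)(1-r)$. Take two points $(p_i,r_i)$ with the same value of $\psi$, labelled so that $d_1\ge d_2$, where $d_i=D(p_i,r_i)$. Pair a type I class for the first point with a type II class for the second, at equal prevalences. At the common level, the $\psi$-rule gives

$$R=\frac{r_1+r_2}2,\qquad X=\frac12\sum_{i=1}^2\frac{r_i(1-r_i)}{d_i}.$$

As $\varepsilon\to0$, the other cutoffs give $R^*-R\to(1-r_1)/2$ and $X^*\to(1-r_1)/(2d_1)$. So (A.2) with $\Gamma=1$ implies

$$d_1X\le R(1-R)=\frac12\sum_{i=1}^2r_i(1-r_i)+\frac{(r_1-r_2)^2}4.$$

Rearranging gives

$$0\le\frac{d_1}{d_2}-1\le\frac{(r_1-r_2)^2}{2r_2(1-r_2)}.\tag{A.6}$$

Use the coordinates $\sigma=\mathrm{logit}\,p+\mathrm{logit}\,r$ and $\delta=\mathrm{logit}\,p-\mathrm{logit}\,r$. Both $\psi$ and $D$ are continuous, and strictly increasing in $\delta$. For each $\sigma$, $D$ takes all positive values, so each level set of $D$ is a graph over the whole $\sigma$-axis. The level set of $\psi$ through any given point is a graph over some open interval of $\sigma$ around that point, which we take to be bounded.

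On a level set of $\psi$, $p$ and $r$ cannot move in strictly opposite directions. Hence $|\Delta\,\mathrm{logit}\,r|\le|\Delta\sigma|$ between any two of its points. By (A.6), $|\Delta\log D|\le C(\Delta\sigma)^2$ over that interval, for a constant $C$. Thus $\log D$ has derivative zero along the graph, and is constant on it.

The level sets of $\psi$ and $D$ through any point therefore agree near that point. So $\psi$ is locally constant, and hence constant, on each level set of $D$. It follows that $\psi$ is a function of $D$. This function is strictly increasing because both increase strictly with $\delta$. ∎

### C. Proofs of Theorems 3 and 4

Put $b=\beta^2$ and $J=R/(1+X/b)$. Then

$$F_\beta=\frac{(1+b)J}{b+J},\qquad \mathrm{odds}(F_\beta)=\Big(1+\frac1b\Big)\mathrm{odds}(J).\tag{A.7}$$

So $F_\beta$ is an increasing concave function of $J$ that vanishes at zero with positive slope. Define $J^*$ and $J^\psi$ in the same way as $F_\beta^*$ and $F_\beta^\psi$. Note that

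$$J\le v\iff R-vX/b\le v.\tag{A.8}$$

#### C.1. The bound for DPR

Take $s=J^*/b$, for which $s/(1+s)=F_\beta^*/(1+b)$. Comparing with optimal cutoffs in (A.5) gives $R\ge J^*$ and $X/b\le R(1-R)/J^*$. Hence

$$\frac1J=\frac1R+\frac X{bR}\le\frac1R+\frac{1-R}{J^*}\le\frac{2-J^*}{J^*}.$$

That is, $1/J-1\le2(1/J^*-1)$. Now (2.4) follows from (A.7).

#### C.2. The bound for FDR

Let $v=J^{FDR}>0$ and $\zeta=1-v/J^*$. We may assume that $\zeta>0$. Fix optimal cutoffs. For each class that receives assignments under them, put

$$h_k=\frac{TP_k}\Pi,\qquad z_k=1-\frac{v\,FP_k}{b\,TP_k}\le1.$$

The identity $R^*-J^*X^*/b=J^*$ becomes $\sum_kh_k(z_k-\zeta)=v$. Label the classes with $z_k>\zeta$ so that $z_1\ge\dots\ge z_n$. Put $z_{n+1}=\zeta$ and $S_j=h_1+\dots+h_j$.

Run the FDR rule at the precision that class $j\le n$ has under the optimal cutoffs. This rule includes the optimal assignments of classes $1,\dots,j$, so $R\ge S_j$. Its pooled precision is at least its level, so $vX/b\le(1-z_j)R$. By (A.8), $z_jS_j\le z_jR\le v$.

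Summation by parts and the inequality of arithmetic and geometric means now give

$$v\le\sum_{j=1}^nS_j(z_j-z_{j+1})\le v\sum_{j=1}^n\Big(1-\frac{z_{j+1}}{z_j}\Big)\le vn(1-\zeta^{1/n}).$$

Thus $\zeta\le(1-1/n)^n\le(1-1/K)^K$. By concavity in (A.7), $F^{FDR}_\beta/F^*_\beta\ge1-\zeta$, which proves (2.5).

#### C.3. A family of classes

Fix $v,\eta\in(0,1)$, and choose $\pi$ with $\pi b/(v\eta)\le1-\pi$. For $(z,h)\in(0,1]^2$, let $\mathcal C(z,h)$ be the following path in the $(y,w)$-plane. It runs straight from the origin to the *corner* $((1-z)h,h)$, and then horizontally to $(1,h)$. Map it by

$$FP=\frac{\pi by}{v},\qquad TP=\pi\{(1-\eta)w+\eta y\}.\tag{A.9}$$

Prolong the last segment of the image until $TP=\pi$, which happens at some $FP\le\pi b/(v\eta)$. Then continue with $TP=\pi$ until $FP=1-\pi$. The result is a concave nondecreasing curve from $(0,0)$ to $(1-\pi,\pi)$. Parametrized by $TP+FP=1-u$, it defines a class with prevalence $\pi$ and nondecreasing LPR.

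Consider $K$ such classes, with parameters $(z_k,h_k)$. The map (A.9) does not depend on $(z,h)$. So the rule of an index at level $s$ selects, on every path, the points of one Borel set $A_s$.

Along $\mathcal C(z,h)$,

$$\frac{dTP-(v/b)\,dFP}\pi=(1-\eta)(dw-dy).$$

The left side is negative on the added segments. The rule therefore satisfies

$$R-\frac{vX}b\le\frac{1-\eta}K\sum_{k=1}^K\int_{\mathcal C(z_k,h_k)}\mathbb I_{A_s}\,(dw-dy).\tag{A.10}$$

On the other hand, cutting each class at its corner shows that

$$J^*\ge\frac{(1-\eta)\,\bar h}{1+\bar y/v},\tag{A.11}$$

where $\bar h$ and $\bar y$ are the averages of $h_k$ and $(1-z_k)h_k$.

#### C.4. Sharpness of (2.5)

The case $K=1$ is trivial. For $K\ge2$, let $z_j=(1-1/K)^{j-1}$ and $\zeta=(1-1/K)^K$. Define $h_j$ by $(h_1+\dots+h_j)/K=v/z_j$. For small $v$, all $h_j$ lie in $(0,1]$.

Under (A.9), precision is a decreasing function of $y/w$. So for the FDR rule, $A_s$ has the form $\{1-y/w\ge z_0\}$. If $z_0\le0$, every integral in (A.10) is at most zero. If $z_0>0$, the $j$th integral is $z_0h_j\mathbb I(z_j\ge z_0)$, and the average of these is at most $v$. Hence $J^{FDR}\le v$ by (A.8).

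Summation by parts gives $K^{-1}\sum_jh_j(z_j-\zeta)=v$, that is, $(1-\zeta)\bar h=v+\bar y$. By (A.11), $J^*\ge(1-\eta)v/(1-\zeta)$. Letting $\eta$ and $v$ tend to zero and using (A.7) completes the proof of Theorem 3. ∎

#### C.5. A least favorable mixture

We now choose the classes at random, as in the usual Bayes argument for minimax bounds. The laws below are the truncated equal-revenue distributions of auction theory. They make the gains on sloping segments cancel the losses on horizontal segments wherever the two are mixed.

Write $m(t)=(1+t)e^{-t}$, and fix $a,\ell>0$. Let $Z\in[e^{-a},1]$ and $H\in[e^{-\ell},1]$ be independent, with

$$\Pr(Z\ge z)=\frac{e^{-a}}z,\qquad \Pr(H\ge h)=\frac{e^{-\ell}}h$$

on these intervals. Each has an atom at one. Their means are $EZ=m(a)$ and $EH=m(\ell)$.

**Lemma 2.** *For every Borel set $A$,*

$$E\int_{\mathcal C(Z,H)}\mathbb I_A\,(dw-dy)\le m(a+\ell).$$

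*Proof.* Let $\chi(z,w)=\mathbb I_A((1-z)w,w)$. The path integral equals

$$Z\int_0^H\chi(Z,w)\,dw-H\int_{1-1/H}^Z\chi(z,H)\,dz.\tag{A.12}$$

Split the expectation of the first term into three parts. The range $w\le e^{-\ell}$ contributes at most $e^{-\ell}m(a)$. The range $w>e^{-\ell}$, on the event $Z=1$, contributes at most $\ell e^{-a-\ell}$. Since $Z$ has density $e^{-a}/z^2$ on $(e^{-a},1)$, the remaining part is

$$I=\int_{e^{-a}}^1\int_{e^{-\ell}}^1\chi(z,w)\,\frac{e^{-a-\ell}}{zw}\,dw\,dz.$$

In the term subtracted in (A.12), keep only the event $H<1$ and the range $z>e^{-a}$. This is permitted because $1-1/H\le0$. The same calculation shows that this part has expectation exactly $I$.

The expectation of (A.12) is therefore at most $e^{-\ell}m(a)+\ell e^{-a-\ell}=m(a+\ell)$. ∎

#### C.6. Proof of Theorem 4

Theorem 3 shows that DPR and FDR achieve the stated values, since $(1-1/K)^K<1/e$. It remains to bound an arbitrary index $\psi$.

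Use the construction of C.3 with $v=m(a+\ell)$, and let the $(z_k,h_k)$ be independent copies of $(Z,H)$. On each path, the integrals of $\mathbb I_{A_s}dw$ and $\mathbb I_{A_s}dy$ lie in $[0,1]$ and are monotone in $s$. By the Glivenko–Cantelli argument, their averages converge to their means uniformly in $s$, almost surely.

By Lemma 2, the right side of (A.10) is then at most $(1-\eta)v+o(1)$, uniformly in $s$. So, almost surely, $J^\psi\le v$ for all large $K$. Also, for large $K$ some $z_k$ is below one, so that $J^*<1$.

By (A.11) and the law of large numbers, $\liminf_K J^*\ge(1-\eta)v^*$ almost surely, where

$$v^*=\frac{m(\ell)}{1+m(\ell)\{1-m(a)\}/v}.$$

Since $\eta$ is arbitrary, there are problems with $J^\psi\le v$ and with $J^*$ exceeding any given number below $v^*$. Moreover,

$$\frac v{v^*}=\frac{m(a+\ell)}{m(\ell)}+1-m(a)=1-\frac{a\ell\,e^{-a}}{1+\ell}.$$

First take $a=\ell\to0$. Then $v=1-2a^2+O(a^3)$ and $v^*=1-a^2+O(a^3)$, so $\mathrm{odds}(v)/\mathrm{odds}(v^*)\to1/2$.

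Next take $a=1$ and $\ell\to\infty$. Then $v\to0$ and $v/v^*\to1-1/e$.

By (A.7), both limits carry over from $J$ to $F_\beta$. ∎

### D. Proof of Corollary 1

The gradient of $\log D_k$ with respect to $(TP_k,FN_k,FP_k)$ is

$$\Big(\frac{1-R_k}{TP_k},\ \frac{R_k}{FN_k},\ -\frac1{FP_k}\Big).$$

Its inner product with $(TP_k,FN_k,FP_k)$ is zero. Part (a) follows from the multinomial central limit theorem and the delta method.

For (b), let $\mathbb G$ be the empirical distribution function of $M$ independent uniform variables, and let $\phi(x)=x\log x-x+1$. Wellner (1978, Lemma 1) showed that, for $\lambda\ge1$ and $0<t_0\le1$,

$$\Pr\Big(\sup_{t_0\le t\le1}\frac{\mathbb G(t)}t\ge\lambda\Big)\le e^{-Mt_0\phi(\lambda)},\qquad \Pr\Big(\sup_{t_0\le t\le1}\frac t{\mathbb G(t)}\ge\lambda\Big)\le e^{-Mt_0\phi(1/\lambda)}.$$

Take $\lambda=e^\varepsilon$ and $t_0=ne^{-\varepsilon}/M$. We have $\phi(e^{\pm\varepsilon})\ge\varepsilon^2e^{-\varepsilon}/2$ and $e^{-2\varepsilon}\ge1/2$, so each probability is at most $e^{-n\varepsilon^2/4}$. Outside these two events, $M\mathbb G(t_0)<n$. Hence $M\mathbb G(t)\ge n$ implies $t>t_0$, and so $|\log\{\mathbb G(t)/t\}|\le\varepsilon$.

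The events counted by $N_k^{TP}$ are nested in the cutoff $u$. As a process in $u$, this count therefore has the law of $M\mathbb G\{TP_k(u)\}$. The corresponding statements hold for the other two counts. By a union bound, with the stated probability every count of size at least $n$ is within a factor $e^\varepsilon$ of its mean, simultaneously over classes and cutoffs.

Since $1/D_k=FP_k(1/TP_k+1/FN_k)$, it follows that $|\log(\hat D_k/D_k)|\le2\varepsilon$ for every $k$. Thus $\Gamma\le\hat\Gamma$, and Theorem 1(c) applies. ∎
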